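\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem*{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Linear Convergence of Stochastic Mirror Descent with Non-Lipschitz Mirrors for Almost All Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proofs of linear convergence for mirror descent on non-convex losses bound the curvature of the potential from both sides, or assume an error bound in place of the upper bound. We show that for nonlinear least squares the upper bound is unnecessary. For every differentiable, strongly convex potential, every model with a locally Lipschitz Jacobian and every initialization, the following holds for almost every label vector. Almost surely, if stochastic mirror descent with a constant learning rate converges to a point where the tangent kernel is nonsingular and the learning rate is stable, then it converges linearly. The same holds for nonsmooth potentials whose kinks are small relative to the curvature of the model. These results are not consequences of a generic error bound: we construct a potential for which every label in an interval has an interpolating solution that is approached sublinearly. Our proof instead shows that the iterates depend on the labels too weakly to locate such solutions. As consequences, we obtain global and local linear convergence theorems for over-parameterized models that require neither a Lipschitz nor an analytic mirror.
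\end{abstract}

\section{Introduction}

Mirror descent with potential $\psi$ minimizes a loss $f$ through the updates
\[
\nabla\psi(w_{t+1})=\nabla\psi(w_t)-\eta\nabla f(w_t).
\]
Radhakrishnan, Belkin and Uhler \cite{RBU} proved that this method converges linearly under the Polyak-Lojasiewicz (PL) inequality when the mirror $\nabla\psi$ is $\alpha_l$-strongly monotone and $\alpha_u$-Lipschitz. For stochastic mirror descent (SMD), they also required an analytic mirror with bounds on all derivatives of its inverse. They suggested that in the deterministic case strong convexity is essentially all that matters, because most mirrors are locally Lipschitz.

However, the potentials used to promote sparsity or low rank, such as $\ell_p$ and Schatten-$p$ potentials with $p<2$ or potentials with an $\ell_1$ term, do not have locally Lipschitz mirrors. Near a singularity of the mirror, a large dual step barely moves $w$, and convergence can be sublinear. This raises the question of what strong convexity alone guarantees.

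In this work, we answer this question for the squared loss of a nonlinear model $F:\R^d\to\R^n$ with labels $y\in\R^n$. Our results are as follows.

\begin{enumerate}
\item We construct a differentiable, strongly convex potential for which \emph{every} label in an interval admits a sublinearly convergent run (Proposition \ref{prop:whitney}). Hence no error bound near the interpolating set holds for typical labels.
\item For every differentiable, strongly convex potential and every fixed initialization, we prove that convergence of SMD to a nondegenerate point is nevertheless linear for almost every $y$ (Theorem \ref{thm:main}). The model need not be close to linear, and the learning rate depends on $\psi$ only through its strong convexity constant.
\item We extend this result to nonsmooth potentials, under a bound on the product of the size of the kink and the curvature of the model (Theorem \ref{thm:nonsmooth}).
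\item We deduce global linear convergence for uniformly continuous mirrors (Corollary \ref{cor:global}). We also prove a local theorem for nearly linear models, such as wide networks, in which $\alpha_u$ is replaced by the slope of the mirror at one macroscopic scale (Theorem \ref{thm:local}).
\end{enumerate}

\section{Related Work}

The PL inequality \cite{Polyak,KNS} gives linear convergence of gradient descent and, under interpolation, of its stochastic version \cite{BBM}. For the squared loss it follows from a lower bound on the tangent kernel \cite{LZB}. The analysis of \cite{RBU} carries this theory over to Lipschitz mirrors. Mirror flow on wide shallow networks was studied in \cite{LM} for twice differentiable potentials, and linear rates under Bregman versions of the PL inequality appear in \cite{BBCTW}. Convergence of SMD near an interpolating set, without a rate, was shown in \cite{ALH}. Our basic inequality \eqref{eq:basic} is a form of the identity used there and in \cite{AH}.

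The closest results for non-Lipschitz mirrors concern Bregman-Kaczmarz methods. For linear models, \cite{SLTW} proves linear convergence when $\partial\psi$ is calm at the solution and a linear regularity condition holds; see also \cite{AGPH} for matrix potentials. For nonlinear models with nonsmooth potentials, \cite{GLW} proves convergence under a tangential cone condition, and \cite{Jin} proves rates for noisy ill-posed problems. We know of no linear rate for nonlinear models and general strongly convex potentials.

Generic regularity is known for semi-algebraic problems through Sard-type theorems \cite{DIL}, and for monotone problems through the differentiability theorem of Mignot \cite{Mignot}. A quantitative result for matrix games appears in \cite{AS}. For a linear model, the dual iterates stay in an affine space that does not depend on $y$, and our conclusion follows readily from Mignot's theorem. For a nonlinear model there is no such space, and Proposition \ref{prop:whitney}, which adapts the example of Whitney \cite{Whitney}, shows that no Sard-type theorem can replace it. Our proof borrows Minty's coordinates for monotone sets \cite{AA} and the use of maximal functions to make a flow Lipschitz on a large set \cite{CDL}.

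\section{Algorithm Description and Preliminaries}

Throughout, $F:\R^d\to\R^n$ has a locally Lipschitz Jacobian $DF$, and $\psi:\R^d\to\R$ is $\alpha$-strongly convex. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Ball(w,R)$ for an open ball. The loss is $f(w)=\frac1{2n}|F(w)-y|^2$, and the \emph{tangent kernel} is $K(w)=DF(w)DF(w)^T$. Wherever $K\succeq\mu I$, the loss satisfies the PL\textsuperscript{*} inequality $\frac12|\nabla f|^2\ge\frac\mu n f$.

Fix a batch size $b\in[n]$. At each step we independently draw a uniformly random subset of $[n]$ of size $b$. Let $\Pi_t$ be the diagonal matrix with entries $\eta/b$ on this subset and $0$ elsewhere. Starting from $z_0\in\R^d$, \textbf{stochastic mirror descent} is the iteration
\begin{equation}\label{eq:smd}
w_t=\nabla\psi^*(z_t),\qquad r_t=F(w_t)-y,\qquad z_{t+1}=z_t-DF(w_t)^T\Pi_tr_t .
\end{equation}
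Here $\psi^*$ is the convex conjugate, so that $z_t\in\partial\psi(w_t)$. For differentiable $\psi$, the cases $b=n$ and $b=1$ are the deterministic and stochastic mirror descent methods of \cite{RBU}. A run \emph{converges linearly} if $w_t\to w_\infty$ and $\limsup_t|w_t-w_\infty|^{1/t}<1$.

We use the Bregman divergence in the form $D(v,z)=\psi(v)+\psi^*(z)-\ip zv$. The first lemma lists standard consequences of strong convexity.

\begin{lemma}\label{lem:convex}
The map $\nabla\psi^*$ is $1/\alpha$-Lipschitz. If $z\in\partial\psi(w)$ and $z'\in\partial\psi(v)$, then
\[
\ip{z'-z}{v-w}\ge\alpha|v-w|^2,\qquad \tfrac\alpha2|v-w|^2\le D(v,z)\le\ip{z'-z}{v-w}.
\]
\end{lemma}

The next lemma is Mignot's theorem \cite{Mignot,AA} that maximal monotone operators are differentiable almost everywhere, applied to a maximal extension.

\begin{lemma}\label{lem:mignot}
Let $S\subset\R^n$ and let $g:S\to\R^n$ be monotone. For almost every $y\in S$, we have $|g(\tilde y)-g(y)|=O(|\tilde y-y|)$ as $\tilde y\to y$ in $S$.
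\end{lemma}

The last lemma combines the pointwise Sobolev inequality \cite{Hajlasz} with the Hardy-Littlewood inequality. The vector-valued case follows by composing with linear functionals.

\begin{lemma}\label{lem:maximal}
Let $g$ be a Lipschitz map from a cube $Y\subset\R^n$ to a finite-dimensional normed space. A multiple $M$ of the maximal function of $\mathbf 1_Y\sum_i\|\partial_ig\|$ satisfies, for all $y,\tilde y\in Y$ and $x>0$,
\[
\|g(y)-g(\tilde y)\|\le(M(y)+M(\tilde y))|y-\tilde y|,\qquad
\operatorname{vol}\{M>x\}\le\frac{C_n}x\int_Y\sum_i\|\partial_ig\|.
\]
\end{lemma}

We also use Kirszbraun's theorem, that a Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to $\R^n$ with the same constant, and Ville's inequality $\Pp(\sup_tS_t\ge x)\le S_0/x$ for nonnegative supermartingales.

\section{Linear Convergence of SMD without a Lipschitz Mirror}

We first show that typical labels do not make the problem well conditioned. We then show that they do make the algorithm fast.

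\subsection{Slow Solutions Can Exist for Every Label}

\begin{prop}\label{prop:whitney}
Let $d=5$, $n=1$, $F(w)=w_5$ and $0<\eta<2$. There is a differentiable, $1$-strongly convex $\psi$ with uniformly continuous gradient such that, for every $y\in[0,1]$, mirror descent from some initialization converges with $f(w_t)\sim\frac12(\eta t)^{-4}$.
\end{prop}

\begin{proof}
Let $\mathcal C\subset[0,1]$ be the two-piece Cantor set with ratio $5^{-1/2}$. Define $q$ by $q(0)=0$ and $q'=a\operatorname{dist}(\cdot,\mathcal C)\mathbf 1_{[0,1]}$, where $a$ is chosen so that $q(1)=1/4$. By self-similarity, $q(\mathcal C)$ consists of the numbers in $[0,1)$ with base-$5$ digits in $\{0,1\}$. Let $Q(x)=\sum_{i=1}^4q(x_i)$. Then $\nabla Q$ is $a$-Lipschitz, and for each $y\in[0,1]$ there is $x_y\in\mathcal C^4$ with $Q(x_y)=y$ and $\nabla Q(x_y)=0$.

Let $\chi'(s)=\operatorname{sign}(s)\min(\sqrt{|s|},1)$, and for $w=(x,v)$ set
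\[
\psi(x,v)=\tfrac{1+a}2|x|^2+\tfrac12v^2+\chi(v-Q(x)).
\]
The last term equals $\sup_{|\sigma|\le1}[\sigma(v-Q(x))-\chi^*(\sigma)]$, and each $\frac a2|x|^2-\sigma Q(x)$ is convex. Hence $\psi$ is $1$-strongly convex, and its gradient is uniformly continuous.

On the line $x=x_y$, the partial gradient $\nabla_x\psi$ is constant. The run from $(x_y,y+1)$ is therefore $(x_y,y+s_t)$, where $s_t>0$ and $s_{t+1}+\sqrt{s_{t+1}}=s_t+\sqrt{s_t}-\eta s_t$. This recursion gives $\sqrt{s_t}\sim1/(\eta t)$.
\end{proof}

\subsection{Linear Convergence for Differentiable Potentials}

In Proposition \ref{prop:whitney}, the slow run requires choosing the component of $z$ tangent to the interpolating set as a function of $y$. For a linear model, the initialization fixes this component. For a nonlinear model, the algorithm itself moves it, in a way that depends on $y$. Our main result shows that this motion almost never leads to a slow solution.

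\begin{theorem}\label{thm:main}
Suppose $\psi$ is differentiable and $\alpha$-strongly convex and $DF$ is locally Lipschitz. Fix $z_0$, $b$ and $\eta$. Then for Lebesgue almost every $y\in\R^n$, the following holds almost surely. If $w_t$ converges to a point $w_\infty$ with
\[
0\prec K(w_\infty)\prec\frac{2\alpha b}{\eta}I,
\]
then $F(w_\infty)=y$ and the convergence is linear.
\end{theorem}

The full proof is in Appendices \ref{app:setup}--\ref{app:linear}.

\begin{proof}[Proof Sketch]
Continuity of the mirror gives $\min_{s\le t}|r_s|\le\eps/t$ for small $\eps$ and large $t$. Let $\lambda_t=-\sum_{j<t}\Pi_jr_j$. For two labels at distance $\delta$ and the same batches, write the difference of the dual iterates as $DF^T\Delta\lambda_t+e_t$. If $e_t$ were zero, as it is for linear models, then $\lambda$ would be a monotone function of the output $F(w)$.

We prove that typically $|e_t|\lesssim\eps\sqrt t\,\delta$, so monotonicity fails only by a slope of order $\eps^2t$. A label that makes no progress during $t$ steps forces a slope of order $t$. A volume argument then shows that only a small fraction of labels stall. The remaining labels have a smaller $\eps$, and the argument iterates with summable losses.

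For the surviving labels, $|e_\infty|=O(\delta)$. Lemma \ref{lem:mignot} then yields an error bound along the run, and hence a linear rate. Since the argument applies inside any cube of labels and after any finite history, the slow labels form a null set.
\end{proof}

\textbf{Remarks.} The theorem holds with probability one whenever the labels carry noise that has a density and is independent of the initialization and the batches. For $b=n$, the upper bound on $K$ reads $\eta<2\alpha/\|\nabla^2f(w_\infty)\|$, which is the learning rate of Theorem 1 in \cite{RBU} evaluated at the limit. By Proposition \ref{prop:whitney}, the exceptional labels cannot be removed, and they cannot be chosen independently of $z_0$. The rate depends on the labels and on the batches, and we do not bound it explicitly.

\subsection{Linear Convergence for Nonsmooth Potentials}

Differentiability enters the proof only through the size of the subdifferential at the limit.

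\begin{definition}
A point $w$ is $(\mu,L,c_0)$-regular if $\mu I\prec K(w)\prec LI$ and some Lipschitz constant $H>0$ of $DF$ near $w$ satisfies
\[
H\cdot\diam\big(DF(w)\,\partial\psi(w)\big)<c_0\alpha .
\]
\end{definition}

\begin{theorem}\label{thm:nonsmooth}
Let $0<\mu<L$ and $\eta<2\alpha b/L$. There is $c_0>0$, depending only on $n,b,\mu,L$ and $\eta/\alpha$, with the following property. For every $\alpha$-strongly convex $\psi$, every $F$ with locally Lipschitz Jacobian, every $z_0$ and almost every $y$, almost surely, if $w_t$ converges to a $(\mu,L,c_0)$-regular point $w_\infty$, then $F(w_\infty)=y$ and the convergence is linear.
\end{theorem}

For differentiable $\psi$ the diameter is zero, so Theorem \ref{thm:main} follows by letting $\mu$ and $L$ range over the rationals.

\section{Global Convergence under the PL Inequality}

Theorems \ref{thm:main} and \ref{thm:nonsmooth} turn convergence into linear convergence. We now remove the assumption that the run converges. The following corollary, proved in Appendix \ref{app:cor}, replaces the Lipschitz and analyticity assumptions of \cite{RBU} by an arbitrary modulus of continuity.

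\begin{corollary}\label{cor:global}
Suppose $\psi$ is strongly convex with uniformly continuous gradient, $DF$ is Lipschitz, and $\mu I\preceq K\preceq LI$ on $\R^d$ with $\mu>0$. For all $z_0$, $R_0>0$ and $\beta\in(0,1)$ there is $\eta_0>0$ such that the following holds. For each $\eta\le\eta_0$ and almost every $y$ with $|y|\le R_0$, SMD converges linearly to an interpolating solution with probability at least $1-\beta$.
\end{corollary}

\textbf{Sparse and low-rank potentials.} For $1<p<2$, Theorem \ref{thm:main} covers the squared $\ell_p$ and Schatten-$p$ norms, and Corollary \ref{cor:global} covers $\frac\alpha2|w|^2+\sum_j|w_j|^p$. None of these potentials has a locally Lipschitz mirror.

\section{Local Convergence of SMD}

The radius in the local theorem of \cite{RBU} grows with the Lipschitz constant $\alpha_u$. For nearly linear models, we can replace $\alpha_u$ by the coarse slope
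\[
\bar\alpha_u=\frac{\diam\partial\psi(\Ball(w_0,R))}{2R},
\]
which is finite for every potential that we consider. The proof is in Appendix \ref{app:cor}.

\begin{theorem}\label{thm:local}
Let $0<\mu<L$, $\eta<2\alpha b/L$ and $\beta\in(0,1)$. There is $c_1>0$, depending only on $n,b,\mu,L,\eta/\alpha$ and $\beta$, with the following property. Suppose that on $\Ball(w_0,R)$ we have $\mu I\prec K\prec LI$ and $DF$ is $H$-Lipschitz, where $HR\,\bar\alpha_u\le c_1\alpha$. Then for almost every $y$ with
\[
|F(w_0)-y|\le c_1R\,\alpha/\bar\alpha_u,
\]
with probability at least $1-\beta$, SMD converges linearly to an interpolating solution in $\Ball(w_0,R)$.
\end{theorem}

\textbf{Remarks.} The constant $c_1$ does not depend on $d$. For randomly initialized networks with smooth activations and a linear output layer, $H$ tends to zero with the width on any ball of fixed radius \cite{LZB}. Let $\psi=\frac12|w|^2+\Psi$, where $\Psi$ is any convex penalty with a Lipschitz constant independent of the width. Examples are normalized $\ell_1$, group, nuclear norm and total variation penalties. Then $\bar\alpha_u\le1+\operatorname{Lip}(\Psi)/R$. If the limiting tangent kernel is positive definite, Theorem \ref{thm:local} therefore applies once $R$ and then the width are large.

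\section{Conclusion}

We showed that for nonlinear least squares with a nonsingular tangent kernel, a differentiable potential needs only strong convexity for SMD to converge linearly for almost all labels. This is a property of the algorithm and not of the loss landscape, since slow solutions may exist for every label. Our proof uses the potential to obtain the initial $1/t$ rate, and it does not cover the potential-free or time-dependent mirrors of \cite{RBU}. We also leave open whether the bound on the kinks in Theorem \ref{thm:nonsmooth} is necessary, and how the rate is distributed over the labels.

\begin{thebibliography}{99}
\bibitem{AGPH} D. Akhtiamov, R. Ghane, O. Pooladzandi, B. Hassibi. Implicit bias and convergence of matrix stochastic mirror descent. arXiv:2602.18997, 2026.
\bibitem{AA} G. Alberti, L. Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.}, 1999.
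\bibitem{AS} I. Anagnostides, T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636, 2024.
\bibitem{AH} N. Azizan, B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. \emph{ICLR}, 2019.
\bibitem{ALH} N. Azizan, S. Lale, B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2022.
\bibitem{BBM} R. Bassily, M. Belkin, S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.
\bibitem{BBCTW} H. Bauschke, J. Bolte, J. Chen, M. Teboulle, X. Wang. On linear convergence of non-Euclidean gradient methods without strong convexity and Lipschitz gradient continuity. \emph{J. Optim. Theory Appl.}, 2019.
\bibitem{BT} B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 2008.
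\bibitem{CDL} G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna-Lions flow. \emph{J. Reine Angew. Math.}, 2008.
\bibitem{DIL} D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 2016.
\bibitem{GLW} R. Gower, D. Lorenz, M. Winkler. A Bregman-Kaczmarz method for nonlinear systems of equations. arXiv:2303.08549, 2023.
\bibitem{Hajlasz} P. Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.}, 1996.
\bibitem{Jin} Q. Jin. On convergence rates of stochastic mirror descent method under the discrepancy principle. arXiv:2611.38552, 2026.
\bibitem{KNS} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{LM} S. Liang, G. Mont\'ufar. Implicit bias of mirror flow for shallow neural networks in univariate regression. arXiv:2410.03988, 2024.
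\bibitem{LZB} C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Appl. Comput. Harmon. Anal.}, 2022.
\bibitem{Mignot} F. Mignot. Contr\^ole dans les in\'equations variationelles elliptiques. \emph{J. Funct. Anal.}, 1976.
\bibitem{Polyak} B. Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 1963.
\bibitem{RBU} A. Radhakrishnan, M. Belkin, C. Uhler. Linear convergence of generalized mirror descent with time-dependent mirrors. arXiv:2009.08574, 2020.
\bibitem{SLTW} F. Sch\"opfer, D. Lorenz, L. Tondji, M. Winkler. Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems. arXiv:2201.08620, 2022.
\bibitem{Whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.}, 1935.
\end{thebibliography}

\section*{Appendix}
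\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Appendices \ref{app:setup}--\ref{app:linear} prove Theorem \ref{thm:nonsmooth}. We write
\[
A_t=DF(w_t),\qquad u_t=\Pi_tr_t,\qquad\lambda_t=-\sum_{j<t}u_j,\qquad h=\eta/n,
\]
so that $\E\Pi_t=hI$ and $\Pi_t^2=(\eta/b)\Pi_t$. The sequence of batches is $\omega$, and $\F_t$ is generated by the batches drawn before time $t$.

\subsection{Localization and a First Rate}\label{app:setup}

Fix a regular point $w^\circ$ with its constant $H$. Replace $F$ by $HF(\cdot/H)$, $\psi$ by $H^2\psi(\cdot/H)/\alpha$ and $\eta$ by $\eta/\alpha$, and rescale $w,z,y$ accordingly. We may then assume $H=\alpha=1$.

Let $A=DF(w^\circ)$. Since $\partial\psi$ is upper semicontinuous, there is a ball $\U=\Ball(w^\circ,3\rho)$ on which $DF$ is $1$-Lipschitz, $\|DF\|^2\le L$ and $\|(DF-A)A^T\|\le\mu/2$, and for which $\diam(A\,\partial\psi(\U))\le c_0$.

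Let $w\in\Ball(w^\circ,2\rho)$ and $z\in\partial\psi(w)$, and suppose $r=F(w)-y$ satisfies $|r|\le\mu\rho/(2\sqrt L)$. The map $\xi\mapsto\xi-(AA^T)^{-1}(F(w+A^T\xi)-y)$ is a contraction of $\{|\xi|\le2|r|/\mu\}$. By Lemma \ref{lem:convex}, its fixed point gives $v=w+A^T\xi\in\U$ with
\begin{equation}\label{eq:fiber}
F(v)=y,\qquad D(v,z)\le G|r|,\qquad\text{where }G=2c_0/\mu .
\end{equation}

Suppose $w_t$ converges to a point of $\Ball(w^\circ,\rho)$. Then $z_t$ is bounded, and by the law of large numbers $0=\lim(z_0-z_t)/t=hA_\infty^Tr_\infty$. Hence $r_\infty=0$. Countably many of the balls $\Ball(w^\circ,\rho)$ cover the regular points. It therefore suffices to show that
\[
\mathcal S=\{(y,\omega):w_t\text{ converges to a point of }\Ball(w^\circ,\rho)\text{, but not linearly}\}
\]
is a null set.

Constants $c,C$ depend only on $n,b,\eta,\mu,L$ unless stated otherwise. We will choose large parameters $B,x_*,j_0$, then a small $\eps$, and then $G$, in this order. All auxiliary points below lie within $o(1)$ of $\Ball(w^\circ,2\rho)$ as time grows, and we only consider times large enough that they lie in $\U$.

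\textbf{The basic inequality.} Let $v,w_t\in\U$. Smoothness of $\psi^*$ gives
\[
D(v,z_{t+1})-D(v,z_t)\le-\ip{u_t}{A_t(w_t-v)}+\tfrac L2|u_t|^2 .
\]
The vector $A_t(w_t-v)$ differs from $F(w_t)-F(v)$ by at most $\frac12|w_t-v|^2\le D(v,z_t)$, and $\ip{u_t}{r_t}=(b/\eta)|u_t|^2$. With $2c_*=b/\eta-L/2>0$, we obtain
\begin{equation}\label{eq:basic}
D(v,z_{t+1})\le D(v,z_t)-2c_*|u_t|^2+\ip{u_t}{F(v)-y}+|u_t|D(v,z_t).
\end{equation}
The last two terms are at most $c_*|u_t|^2+C|F(v)-y|^2+CD(v,z_t)^2$. By induction on $t$, if $D(v,z_s)\le a^2$, $|F(v)-y|\le a/\sqrt N$ and $a^2N\le c$, then
\begin{equation}\label{eq:window}
D(v,z_t)+\sum_{s\le j<t}|u_j|^2\le Ca^2\qquad\text{for }s\le t\le s+N .
\end{equation}

\textbf{Blocks.} Divide time into consecutive windows of $n$ steps. Call a window \emph{covering} if every index is drawn in it. If $i$ is drawn at time $t$ then $|r_{t,i}|\le C|u_t|$, and always $|r_{t+1}-r_t|\le L|u_t|$. Hence a covering window that starts at $s$ satisfies
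\begin{equation}\label{eq:cover}
|r_s|^2\le C\sum_{s\le t<s+n}|u_t|^2 .
\end{equation}
For an integer $B\ge2$, let $N_k=B^k$ and $I_k=[N_{k-1},N_k]$. Call the block $I_k$ \emph{rich} if each of its thirds contains at least $cN_k$ covering windows. Almost surely, covering windows have a fixed positive frequency, so for a suitable $c$ all late blocks are rich.

Call $y$ \emph{$\eps$-good at level $k$} if some $s\in I_{k-1}$ has $w_s\in\Ball(w^\circ,2\rho)$ and $|r_s|\le\eps/N_k$. The first such $s$ is a stopping time, denoted $s_k$. For small $\eps$ and $N=N_k$, applying \eqref{eq:window} with $v=w_{s_k}$ gives
\begin{equation}\label{eq:good}
\max_{s_k\le t\le N}|w_t-w_{s_k}|\le\frac{C\eps}{\sqrt N},\qquad
\sum_{s_k\le t<N}|u_t|^2\le\frac{C\eps^2}N,\qquad
\sum_{s_k\le t<N}|u_t|\le C\eps .
\end{equation}

\begin{lemma}\label{lem:trap}
There is a constant $C_*$ such that the following holds if $\eps$ is small and $G\le\eps/(C_*B^2)$.
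\begin{enumerate}
\item[(a)] Let $y$ be $\eps$-good at level $k_1$, with $w_{s_{k_1}}\in\Ball(w^\circ,\rho)$ and $\eps/\sqrt{N_{k_1}}\le c\rho$. If $I_k$ is rich for all $k\ge k_1$, then $y$ is $\eps$-good at all levels $k\ge k_1$, and the later iterates stay and converge in $\Ball(w^\circ,2\rho)$.
\item[(b)] Almost surely, if $r_t\to0$ and $w_t\in\Ball(w^\circ,\rho)$ for large $t$, then $y$ is $\eps/2$-good at all large levels.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y$ be good at level $k$. Apply \eqref{eq:window} to the point $v$ given by \eqref{eq:fiber} at time $s_k$. The sum of $|u_t|^2$ over $I_k$ is then at most $CG\eps/N_k$. By richness and \eqref{eq:cover},
\[
\min_{t\in I_k}|r_t|^2\le CG\eps/N_k^2\le(\eps/N_{k+1})^2 .
\]
By \eqref{eq:good}, the displacements over all levels sum to at most $C\eps/\sqrt{N_{k_1}}<\rho$. The claim follows by induction.

(b) Let $V_t=\inf\{D(v,z_t):v\in\U,\ F(v)=y\}$. For large $t$, \eqref{eq:fiber} and \eqref{eq:basic} give
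\[
V_t\le G|r_t|\to0,\qquad V_{t+1}\le V_t-c_*|u_t|^2+CV_t^2 .
\]
If some $V_t$ vanishes, the run is stationary. Otherwise, convexity of $1/x$ gives $1/V_{t+1}-1/V_t\ge c_*|u_t|^2/V_t^2-C$. In a late covering window starting at $s$, we have $V_t\le2V_s\le2G|r_s|$. By \eqref{eq:cover}, the first term sums to at least $c/G^2$ over this window. As $G$ is small, $V_t\le CG^2/t$ for large $t$.

Summing the recursion for $V_t$ bounds the sum of $|u_t|^2$ over $I_{k-1}$ by $CG^2/N_{k-2}$. Richness then gives $\min_{I_{k-1}}|r_t|^2\le CG^2B^3/N_k^2\le(\eps/2N_k)^2$.
\end{proof}

\subsection{Separating the Slow Motion from the Noise}\label{app:slow}

Consider two sequences with iterates in $\U$ that satisfy $z_{t+1}=z_t-A_t^Tu_t$ and $\lambda_{t+1}=\lambda_t-u_t$. Mark the second by tildes, and let $\Delta$ denote the first minus the second. Their \emph{defect} is $e=\Delta z-DF(w)^T\Delta\lambda$. Direct substitution gives
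\begin{equation}\label{eq:defect}
e_{t+1}-e_t=(\tilde A_t-A_t)^T\tilde u_t-(A_{t+1}-A_t)^T\Delta\lambda_{t+1}.
\end{equation}
Since $\ip{\Delta z}{\Delta w}\ge|\Delta w|^2$, any two states, even at different times, satisfy
\begin{equation}\label{eq:mono}
\ip{\Delta\lambda}{F(w)-F(\tilde w)}\ge\big(1-\tfrac12|\Delta\lambda|\big)|\Delta w|^2-|e||\Delta w| .
\end{equation}

Sampling noise makes the path $w_t$ too long for us to sum the last term of \eqref{eq:defect} directly. The next lemma provides a short path nearby.

\begin{lemma}\label{lem:slow}
Let $\eps$ be small, let $y$ be $\eps$-good at level $k$, and put $s=s_k$ and $N=N_k$. There is an $\F_s$-measurable path $(\bar w_t)_{s\le t\le N}$ with $\bar w_s=w_s$ such that $\nu_t=|\bar w_{t+1}-\bar w_t|$, $\kappa_t=|w_t-\bar w_t|$ and $X=N\sum_t\kappa_t^2$ satisfy
\[
\sum_t\nu_t^2\le\frac{C\eps^2}{N^2},\qquad\max_t\kappa_t\le\frac{C\eps}{\sqrt N},\qquad
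\Pp\big(X>C(1+x)\eps^2\mid\F_s\big)\le e^{-x}\quad(x>0).
\]
\end{lemma}

\begin{proof}
Define the barred run by starting from $(z_s,\lambda_s)$ and replacing $\Pi_t$ by $hI$. Lemma \ref{lem:convex} gives $\ip{\bar r_t}{\bar A_t(\bar w_{t+1}-\bar w_t)}\le-\nu_t^2/h$, so
\[
|\bar r_{t+1}|^2\le|\bar r_t|^2-(2/h-L-|\bar r_t|)\nu_t^2 .
\]
Since $2/h-L\ge4c_*$, we get $|\bar r_t|\le\eps/N$ and the first bound. Thus $\sum\nu_t\le C\eps/\sqrt N$, and \eqref{eq:good} gives the second bound.

Now take the barred run as the first sequence and SMD as the second. Let $Z=\max|\Delta\lambda_t|^2+\sum\kappa_t^2$. By \eqref{eq:good} and \eqref{eq:defect},
\[
Z\le C\eps^2,\qquad\max|e_t|^2\le C\eps^2Z/N .
\]
By \eqref{eq:mono}, the variable $\xi_t=\ip{\Delta\lambda_t}{u_t-h\bar r_t}+h(\kappa_t^2/2-|e_t|^2)$ has nonpositive conditional mean. Moreover,
\[
|\Delta\lambda_{t+1}|^2-|\Delta\lambda_t|^2+h\kappa_t^2=2\xi_t+2h|e_t|^2+|u_t-h\bar r_t|^2 .
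\]
Summing this identity and using the preceding bounds gives
\begin{equation}\label{eq:Z}
Z\le C\max_t\sum_{s\le j<t}\xi_j+\frac{C\eps^2}N,\qquad\sum_t\xi_t^2\le\frac{C\eps^2}NZ .
\end{equation}

We finish with a self-normalized bound in the spirit of \cite{BT}. Let $\xi$ be a function of $m=\binom nb$ equally likely outcomes with $\E\xi\le0$. Then $\E e^{\xi-C_0\xi^2}\le1$ for a large $C_0=C_0(m)$. Indeed, if all values of $\xi$ are at least $-1/2$, use $e^{\xi-\xi^2}\le1+\xi$. Otherwise the mean is at most $(1-1/m)e^{1/(4C_0)}+e^{-C_0/4}/m\le1$.

By Ville's inequality, for any fixed $\theta>0$, with conditional probability at least $1-e^{-x}$ all partial sums of $\xi_t$ are at most $C_0\theta\sum\xi_t^2+x/\theta$. Taking $\theta=cN/\eps^2$ in \eqref{eq:Z} gives $Z\le C(1+x)\eps^2/N$.
\end{proof}

\subsection{Sensitivity of the Iterates to the Labels}\label{app:sens}

From now on, the two sequences are runs of SMD with the same batches and with labels $y$ and $\tilde y$. Put $\delta=|y-\tilde y|$ and
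\[
\mathsf d_k(y,\tilde y)=\max_{t\in I_k}|\Delta\lambda_t|+\Big(\sum_{N_{k-1}\le t<N_k}|\Delta w_t|^2\Big)^{1/2}.
\]
Up to any fixed time there are finitely many batch sequences, and the iterates are locally Lipschitz in $y$.

Let $y$ be good at level $k$, take $\bar w$ from Lemma \ref{lem:slow}, and set $\bar e_t=\Delta z_t-DF(\bar w_t)^T\Delta\lambda_t$. With $\bar A_t=DF(\bar w_t)$,
\[
\bar e_{t+1}-\bar e_t=(\tilde A_t-A_t)^T\tilde u_t+(A_t-\bar A_t)^T(\Delta\lambda_{t+1}-\Delta\lambda_t)-(\bar A_{t+1}-\bar A_t)^T\Delta\lambda_{t+1}.
\]
We have $|\Delta\lambda_{t+1}-\Delta\lambda_t|\le C(|\Delta w_t|+\delta)$. Setting $N=N_k$ and $\gamma_t=|\tilde u_t|+\kappa_t+\sqrt N\nu_t$, we obtain
\begin{equation}\label{eq:ebar}
|\bar e_{t+1}-\bar e_t|\le C\gamma_t\Big(|\Delta w_t|+\delta+\frac{|\Delta\lambda_t|}{\sqrt N}\Big),\qquad
|\bar e_t-e_t|\le\kappa_t|\Delta\lambda_t| .
\end{equation}

\begin{lemma}\label{lem:sens}
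Let $B$ be large and $\eps$ small. Fix a cube $Y$, a large level $k_2$, and the batches before time $N_{k_2-2}$. Let $\Gamma_k$ be the event that $y$ is $\eps$-good at levels $k_2,\dots,k$. There is $k_3$ such that, for all $k\ge k_3$ and $y\in Y$,
\[
\limsup_{\tilde y\to y}\frac{\E[\mathbf 1_{\Gamma_k}\mathsf d_k(y,\tilde y)]}{\delta}\le CN_k .
\]
The constant $C$ does not depend on $Y$, $k_2$ or the fixed batches.
\end{lemma}

\begin{proof}
Take $\tilde y$ so close to $y$ that, up to the last level considered, $|\Delta\lambda_t|$ is as small as we wish and $\tilde u_t$ also obeys \eqref{eq:good} on the same time intervals. Work on $\Gamma_k\in\F_{s_k}$, with $s_k\le t<N=N_k$. We have
\[
\E\big[|\Delta\lambda_{t+1}|^2\mid\F_t\big]=|\Delta\lambda_t|^2-2h\ip{\Delta\lambda_t}{\Delta r_t}+\tfrac{h\eta}b|\Delta r_t|^2 ,
\]
and $|\Delta r_t|\le\sqrt L|\Delta w_t|+\delta$. Since $\eta L/b<2$, \eqref{eq:mono} and \eqref{eq:ebar} give a constant $\sigma>0$ with
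\[
\E\big[|\Delta\lambda_{t+1}|^2\mid\F_t\big]\le(1+C/N)|\Delta\lambda_t|^2-2\sigma|\Delta w_t|^2+C|\bar e_t|^2+CN\delta^2 .
\]
Let $a_t=C'N\gamma_t^2$ for a large constant $C'$. From \eqref{eq:ebar} and $(p+q)^2\le(1+a)(p^2+q^2/a)$,
\[
\frac{N|\bar e_{t+1}|^2}{1+a_t}\le N|\bar e_t|^2+\sigma\big(|\Delta w_t|^2+\delta^2+|\Delta\lambda_t|^2/N\big).
\]
Consequently the energy
\[
\En^k_t=|\Delta\lambda_t|^2+N|\bar e_t|^2+\sigma\sum_{s_k\le j<t}|\Delta w_j|^2+N^2\delta^2
\]
satisfies $\E[\En^k_{t+1}/(1+a_t)\mid\F_t]\le(1+C/N)\En^k_t$. Hence $\En^k_t\le Ce^{\sum_ja_j}S_t$ for a nonnegative supermartingale $S_t$ that starts at $\En^k_{s_k}$.

By Lemma \ref{lem:slow}, $\sum a_j\le C(\eps^2+X)$, so $\E[e^{\frac32\sum a_j}\mid\F_{s_k}]\le C$ for small $\eps$. Ville's inequality gives $\E[\max S_t^{3/4}\mid\F_{s_k}]\le4(\En^k_{s_k})^{3/4}$. By H\"older's inequality,
\begin{equation}\label{eq:energy}
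\E\big[\max_t(\En^k_t)^{1/2}\mid\F_{s_k}\big]\le C(\En^k_{s_k})^{1/2}.
\end{equation}

On $\Gamma_{k+1}$ we have $s_{k+1}\in I_k$, and the new $\bar e$ equals $e$ at that time. By \eqref{eq:ebar},
\[
\En^{k+1}_{s_{k+1}}\le CB\max_t\En^k_t+N_{k+1}^2\delta^2 .
\]
Thus $m_k=\E[\mathbf 1_{\Gamma_k}(\En^k_{s_k})^{1/2}]/(N_k\delta)$ satisfies $m_{k+1}\le CB^{-1/2}m_k+1$, with $C$ independent of $B$. Choose $B$ so that $CB^{-1/2}\le1/2$. Since $m_{k_2}$ is bounded uniformly on $Y$, we get $m_k\le3$ for $k\ge k_3$. The lemma now follows from \eqref{eq:energy}.
\end{proof}

\subsection{Most Labels Never Stall}\label{app:stall}

We fix $B$ as in Lemma \ref{lem:sens}, and constants may now depend on it. Suppose, for a contradiction, that $\mathcal S$ has positive measure.

\textbf{Step 1: zooming in on $\mathcal S$.} By Lemma \ref{lem:trap}(b) and continuity in $y$, almost every point of $\mathcal S$ admits a large level $k_1$ and a rational cube $Y\ni y$ with the following properties. Given the first $N_{k_1-1}$ batches, every label in $Y$ satisfies the initial hypotheses of Lemma \ref{lem:trap}(a). Moreover, $\omega$ lies in the event $\Omega$ that $I_k$ is rich for all $k\ge k_1$.

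There are countably many choices of $k_1$, $Y$ and these batches, so one choice carries positive measure. A set of positive measure has density close to $1$ in some product of a dyadic cube and a cylinder. After shrinking $Y$ and fixing finitely many further batches, we therefore have
\begin{equation}\label{eq:dense}
\Pp(\mathcal S\cap\Omega)\ge0.9 ,
\end{equation}
where $y$ is now uniform on $Y$ and the remaining batches are independent. On $\Omega$, every label in $Y$ is $\eps$-good at all levels $k\ge k_1$.

Choose $k_2\ge k_1$ with $N_{k_2-2}$ beyond the fixed batches. Apply Lemma \ref{lem:maximal} to the map from $y$ to the iterates $(\lambda_t,w_t)$ in $I_k$, with the norm that defines $\mathsf d_k$. Lemma \ref{lem:sens} bounds the mean of its partial derivatives on $\Omega$. For $k\ge k_3$ we obtain functions $M_k$ with
\begin{equation}\label{eq:M}
\mathsf d_k(y,\tilde y)\le(M_k(y)+M_k(\tilde y))\delta,\qquad\Pp(\Omega\cap\{M_k>xN_k\})\le C/x .
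\end{equation}

\textbf{Step 2: a Lipschitz bound on the defect.} Let $k_0\ge k_3+j_0$ be a large level, chosen last. Define
\[
\eps_k=\eps B^{-\max(k-k_0,0)},\qquad x_k=x_*(1+|k-k_0|)^2 .
\]
When $y$ is $\eps_k$-good at level $k$, let $X_k$ be the variable of Lemma \ref{lem:slow} for the tolerance $\eps_k$. Otherwise let $X_k=0$. Call $y$ \emph{typical} if $M_k\le x_kN_k$ and $X_k\le x_k\eps_k^2$ for all $k\ge k_3$. By \eqref{eq:M} and Lemma \ref{lem:slow}, we can fix the constant $x_*$ so that
\begin{equation}\label{eq:typical}
\Pp(\Omega\cap\{y\text{ is not typical}\})\le\sum_kC/x_k\le0.1 .
\end{equation}

Fix $\omega\in\Omega$. For $k\ge k_0$, let $Y_k$ be the set of typical labels that are $\eps_j$-good at every level $j\in[k_3,k]$. Then $Y_{k_0}$ contains all typical labels. Let $y,\tilde y\in Y_k$ and $k_3\le j\le k$. Over $I_j$ we have $\sum\gamma_t^2\le Cx_j\eps_j^2/N_j$. By \eqref{eq:ebar} and the Cauchy-Schwarz inequality, $e_t$ changes over $I_j$ by at most
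\[
C\eps_j\sqrt{x_j/N_j}\,\big(\mathsf d_j(y,\tilde y)+\sqrt{N_j}\,\delta\big)\le Cx_j^2\eps_j\sqrt{N_j}\,\delta .
\]
Now $\eps_j\sqrt{N_j}=\eps\sqrt{N_{k_0}}B^{-|j-k_0|/2}$, so these bounds are summable. The defect at time $N_{k_3-1}$ is $O(\delta)$, with a constant independent of $k_0$. For large $k_0$, we conclude that
\begin{equation}\label{eq:lip}
|e_t|\le\Lambda\delta\quad\text{for }y,\tilde y\in Y_k,\ t\in I_k,\qquad\text{where }\Lambda=C\eps\sqrt{N_{k_0}}\ge\eps_k\sqrt{N_k}.
\end{equation}

To use \eqref{eq:mono}, we also need a bound on $\Delta\lambda$. Let $j=k_0-j_0$. Split $Y$ into equal cubes of side $\ell$, comparable to $1/(x_jN_j)$, such that typical labels in the same cube have $|\Delta\lambda_{N_j}|\le1/2$. This is possible by \eqref{eq:M}. By \eqref{eq:good}, for a label in $Y_k$ the vector $\lambda_t$ moves by at most $C(j_0+1)\eps\le1/4$ during $[N_j,N_k]$. Hence, for each of these cubes $Y'$,
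\begin{equation}\label{eq:bounded}
|\Delta\lambda|\le1\quad\text{for any two states with labels in }Y_k\cap Y'\text{ and times in }I_k .
\end{equation}

\textbf{Step 3: a stalled label produces a jump in $\lambda$.} Let $y\in Y_k\setminus Y_{k+1}$ and $N=N_k$. By \eqref{eq:cover}, \eqref{eq:good} and richness, there are times $s$ and $s'$ in the first and last thirds of $I_k$ with
\[
|r_s|,|r_{s'}|\le\theta:=C\eps_k/N .
\]
Since $y\notin Y_{k+1}$, we have $|r_t|>\eps_k/(B^2N)$ throughout $I_k$. The covering windows of the middle third therefore give $\sum_{s\le t<s'}|u_t|^2\ge c\eps_k^2/N$.

Sum \eqref{eq:basic} over $[s,s')$ with $v=w_s$, and bound the last term by \eqref{eq:window} and \eqref{eq:good}. This yields
\[
c\eps_k^2/N\le\ip{\lambda_s-\lambda_{s'}}{r_s}+C\eps_k^3/N .
\]
For small $\eps$, it follows that $|\lambda_s-\lambda_{s'}|\ge c\eps_k$. We can thus choose $\tau=C/N$, independent of $y$, such that
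\begin{equation}\label{eq:jump}
\tau|\lambda_s-\lambda_{s'}|\ge10\theta,\qquad|F(w_s)-F(w_{s'})|\le2\theta .
\end{equation}

\textbf{Step 4: there are few jumps.} Choose a maximal $10\theta$-separated set of $m$ labels in $(Y_k\setminus Y_{k+1})\cap Y'$. Each supplies the two states of Step 3. Write $p=F(w)$ for the output of a state.

Consider states at times $t$ and $\tilde t$ that belong to different labels $y$ and $\tilde y$. Their defect differs from $e_t$ by $\pm\sum_i(\tilde A_i-A_t)^T\tilde u_i$, where $i$ runs between $t$ and $\tilde t$. By \eqref{eq:good} and \eqref{eq:lip},
\[
|e|\le\Lambda\delta+C\eps_k\big(|\Delta w|+\eps_k/\sqrt N\big)\le C\Lambda\delta+C\eps_k|\Delta w| ,
\]
where the last step uses $\delta\ge10\theta$. Also $|\Delta p|\ge\delta-2\theta\ge\max(8\theta,\delta/2)$. From \eqref{eq:mono} and \eqref{eq:bounded}, we obtain
\begin{equation}\label{eq:hypo}
\ip{\Delta\lambda}{\Delta p}\ge-C\Lambda^2|\Delta p|^2 .
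\end{equation}

Let $\lambda^\circ$ be the value of $\lambda$ at one of the $2m$ states, and attach to each state the point $x=p+\tau(\lambda-\lambda^\circ)$. Set
\[
\zeta_k=C\tau(\Lambda^2+1/\ell)\le C\big(\eps^2+(1+j_0)^2B^{-j_0}\big)B^{-(k-k_0)} .
\]
For large $j_0$ and small $\eps$, the number $\zeta_k$ is small and $\theta\le\tau\le\ell$. Let $Y''$ be the cube of side $9\ell$ concentric with $Y'$. Define $J(x)=p$ at the $2m$ points, and let $J$ be the identity outside the interior of $Y''$. This map is $(1+\zeta_k)$-Lipschitz:
\begin{itemize}
\item For points of different labels, \eqref{eq:hypo} gives $\ip{\Delta x}{\Delta p}\ge(1-C\tau\Lambda^2)|\Delta p|^2$.
\item For the two points of one label, \eqref{eq:jump} gives $|\Delta x|\ge8\theta$ and $|\Delta p|\le2\theta$.
\item Each point is at distance at least $2\ell$ from the complement of $Y''$, and $|J(x)-x|\le\tau$.
\end{itemize}

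Extend $J$ to $\R^n$ by Kirszbraun's theorem. It fixes the boundary of $Y''$, so $J(Y'')\supset Y''$ by Brouwer's theorem. The $2m$ balls $\Ball(x,2\theta)$ are disjoint and lie in $Y''$. The two balls of one label are mapped into two balls of radius $2(1+\zeta_k)\theta$ whose centers are at most $2\theta$ apart. The overlap of these contains a ball of radius $(1+\zeta_k)\theta$. Therefore
\[
\operatorname{vol}Y''\le\operatorname{vol}J(Y'')\le(1+\zeta_k)^n\big(\operatorname{vol}Y''-cm\theta^n\big),
\]
and so $m\theta^n\le C\zeta_k\ell^n$. By maximality, $m$ balls of radius $10\theta$ cover $(Y_k\setminus Y_{k+1})\cap Y'$. Sum over $Y'$ and $k$, and write $Y_\infty=\bigcap_kY_k$. Choosing $j_0$ large and then $\eps$ small, we obtain
\begin{equation}\label{eq:survive}
\operatorname{vol}(Y_{k_0}\setminus Y_\infty)\le C\sum_{k\ge k_0}\zeta_k\operatorname{vol}Y\le0.1\operatorname{vol}Y .
\end{equation}
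These choices do not depend on $Y$ or $k_0$. We finally take $G=\eps/(C_*B^2)$, which determines $c_0$.

\subsection{Completion of the Proof of Theorem \ref{thm:nonsmooth}}\label{app:linear}

Fix $\omega\in\Omega$ for which covering windows have positive frequency. We show that almost every $y\in Y_\infty$ has a linearly convergent run. Together with \eqref{eq:typical} and \eqref{eq:survive}, this gives $\Pp(\mathcal S\cap\Omega)\le0.2$, which contradicts \eqref{eq:dense}.

For $y\in Y_\infty$, \eqref{eq:good} gives $\sum|u_t|<\infty$. Hence $z_t,w_t,\lambda_t$ converge, and $F(w_\infty)=y$. Passing to the limit in \eqref{eq:mono}, \eqref{eq:lip} and \eqref{eq:bounded} shows that $y\mapsto\lambda_\infty(y)+\Lambda^2y$ is monotone on $Y_\infty\cap Y'$.

By Lemma \ref{lem:mignot}, almost every $y$ in this set is a density point at which $|\Delta\lambda_\infty|=O(\delta)$. Fix such a $y$, and let implied constants depend on it. By \eqref{eq:lip} and Lemma \ref{lem:convex}, as $\tilde y\to y$ in $Y_\infty\cap Y'$,
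\begin{equation}\label{eq:calm}
|\tilde w_\infty-w_\infty|\le|\tilde z_\infty-z_\infty|=O(\delta),\qquad D(\tilde w_\infty,z_\infty)=O(\delta^2).
\end{equation}

Let $D_t=D(w_\infty,z_t)$, which tends to $0$ and which we may assume is positive. By \eqref{eq:basic}, $\hat D_t=D_t\prod_{j\ge t}(1+|u_j|)$ satisfies, for large $t$,
\begin{equation}\label{eq:lyap}
\hat D_{t+1}\le\hat D_t-2c_*|u_t|^2,\qquad\hat D_t/D_t\to1 .
\end{equation}
In particular, $|w_j-w_\infty|=O(\sqrt{D_t})$ for $j\ge t$. With $g_t=\sum_{j\ge t}u_j\to0$, it follows that
\begin{equation}\label{eq:tail}
z_t-z_\infty=\sum_{j\ge t}A_j^Tu_j=A_\infty^Tg_t+o(\sqrt{D_t}).
\end{equation}

Since $y$ is a density point, for large $t$ there is $\tilde y\in Y_\infty\cap Y'$ with $\sqrt{D_t}\le\delta\le2\sqrt{D_t}$ and $\ip{g_t}{\tilde y-y}\ge|g_t|\delta/2$. The three-point identity gives
\[
0\le D(\tilde w_\infty,z_t)=D(\tilde w_\infty,z_\infty)+D_t-\ip{z_t-z_\infty}{\tilde w_\infty-w_\infty}.
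\]
By \eqref{eq:calm} and \eqref{eq:tail}, the inner product equals $\ip{g_t}{\tilde y-y}+o(D_t)$. Hence $|g_t|=O(\sqrt{D_t})$. Using Lemma \ref{lem:convex} and \eqref{eq:tail} once more,
\[
D_t\le\ip{z_t-z_\infty}{w_t-w_\infty}=\ip{g_t}{r_t}+o(D_t).
\]
Thus $D_t=O(|r_t|^2)$. By \eqref{eq:cover} and \eqref{eq:lyap}, $\hat D_t$ is eventually nonincreasing and shrinks by a fixed factor in every late covering window. Since $|w_t-w_\infty|^2\le2\hat D_t$, the convergence is linear. \qed

\subsection{Proofs of Corollary \ref{cor:global} and Theorem \ref{thm:local}}\label{app:cor}

In both proofs we normalize $\alpha=H=1$.

\begin{proof}[Proof of Corollary \ref{cor:global}]
The estimates of Appendix \ref{app:setup} hold with every ball replaced by $\R^d$. Indeed, take $A=DF(w)$ in the contraction argument. By uniform continuity, for each $G>0$, \eqref{eq:fiber} then holds whenever $|r|$ is below a threshold that depends on $G$ but not on $w$.

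\emph{Reaching a small residual.} Consider the flow $\dot z=-\nabla f(w)$ with $w=\nabla\psi^*(z)$. At almost all times, $\frac d{dt}f(w)=-\ip{\dot z}{\dot w}\le-|\dot w|^2$. Fix $\rho_1>0$, and suppose $|r|\ge\rho_1$ at some time, so that $|\nabla f|\ge\sqrt\mu\rho_1/n$. If $w$ stayed within a small distance $\kappa$ for one unit of time, then $z$ would move by at least $\sqrt\mu\rho_1/(2n)$. For small $\kappa$ this contradicts uniform continuity. Hence $f$ drops by at least $\kappa^2$ during that unit of time.

The flow therefore reaches $|r|\le\rho_1$ within a time that is bounded uniformly for $|y|\le R_0$. On a bounded time interval, SMD is an Euler scheme for this locally Lipschitz flow, with martingale errors of total variance $O(\eta)$. By the inequalities of Doob and Gr\"onwall, for small $\eta$ it reaches $|r|\le2\rho_1$ with probability at least $1-\beta/2$.

\emph{Convergence.} Define $V_t$ as in Lemma \ref{lem:trap}, so that $|r_t|^2\le2LV_t$. By \eqref{eq:fiber}, there is $v_0>0$, independent of $\eta$, such that $V_t\le v_0$ implies $V_t\le|r_t|/(4n)$. In that case, for $\eta L\le b$, \eqref{eq:basic} gives
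\[
\E[V_{t+1}\mid\F_t]\le V_t-\tfrac h2|r_t|^2+nh|r_t|V_t\le V_t-\tfrac h4|r_t|^2 .
\]
Choose $\rho_1$ so that $|r_t|\le2\rho_1$ implies $V_t\le\beta v_0/2$. By Ville's inequality, $V_t$ then stays below $v_0$ with probability at least $1-\beta/2$, and on this event $\sum|r_t|^2<\infty$ almost surely. Lemma \ref{lem:trap}(b) and \eqref{eq:good} show that $w_t$ converges, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\Theta=2R\bar\alpha_u$, and assume $r_0\ne0$. Strong convexity and the hypotheses give
\[
2R\le\Theta\le2c_1,\qquad\Theta|r_0|\le2c_1R^2 .
\]
For small $c_1$, the setting of Appendix \ref{app:setup} holds with $w^\circ=w_0$, $\rho=R/3$ and $G=2\sqrt L\,\Theta/\mu$. Put $\eps=C_*B^2G$, and let $k$ be the largest integer with $|r_0|\le\eps/N_k$. Then
\[
N_k\ge c\,\Theta/|r_0|\ge c/c_1,\qquad\eps^2/N_k\le C\Theta|r_0|\le Cc_1R^2 .
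\]
Relabel the initial time as $N_{k-2}$, so that $y$ is $\eps$-good at level $k$. For small $c_1$, the level $k$ is large enough that all blocks from $I_k$ on are rich with probability at least $1-\beta$. On this event, Lemma \ref{lem:trap}(a) shows that $w_t$ converges in $\Ball(w_0,2R/3)$. The limit is regular because $\sqrt L\,\Theta<c_0$, so Theorem \ref{thm:nonsmooth} applies.
\end{proof}

\end{document}
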